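# Critical Band-Widths for Preconditioning Toeplitz Systems with an Exponential Zero or a Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how wide a band preconditioner must be for an $n$-by-$n$ Toeplitz matrix whose generating function $f$ vanishes to infinite order. All positive definite preconditioners of half band-width $b$ are allowed, Toeplitz or not. If $f$ is comparable to $\exp(-A|\theta|^{-a})$ with $A,a>0$, there is an explicit critical ratio $\beta_a\in(0,1)$. When $b/n$ stays a fixed distance below $\beta_a$, the best condition number is $\exp\Theta(n^{a/(a+1)})$. When it stays a fixed distance above, the best condition number is bounded. For $f=e^{-1/\theta^2}$ the critical ratio is $3-2\sqrt2$. If $f$ vanishes on an interval and is elsewhere comparable to a nonnegative integer power of the distance to it, the best condition number is $\exp\Theta((n-b)^2/n)$ up to constant factors. All the upper bounds are attained by band Toeplitz matrices.

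**Abbreviated Title.** Critical Band-Widths

**Key words.** Toeplitz matrix, band preconditioner, zero of infinite order, lower bound, weighted potential theory

**AMS subject classifications.** 65F08, 15B05, 42A10

## 1. Introduction.

This paper concerns the limits of band preconditioning for Hermitian Toeplitz systems $T_n[f]x=y$ with $f\ge0$. Chan [5] proved that if $f$ is continuous and has finitely many zeros, each of even order, then a band Toeplitz matrix of fixed band-width is spectrally equivalent to $T_n[f]$. In §6 of that paper he turned to functions that vanish on an interval. He showed that the smallest eigenvalue then decays faster than every power of $1/n$, so that his own preconditioners fail. This leaves open whether other band matrices, possibly much wider ones, can succeed.

Chan and Tang [6] improved the condition number by choosing a trigonometric polynomial of least relative error, and Serra [13] allowed its degree to grow with $n$. For zeros of finite but non-even order, see Noutsos, Serra-Capizzano and Vassalos [10], who use sine transform preconditioners instead. Generating functions with a gap or an exponential zero have a long history in prediction theory; see Rosenblatt [11], Babayan, Ginovyan and Taqqu [1], and Borichev, Kononova and Sodin [2]. Those papers estimate prediction errors, and hence the ill-conditioning of $T_n[f]$ itself. We know of no earlier determination of the band-width needed to remove this ill-conditioning.

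A matrix $B_n$ has *half band-width* $b$ if $(B_n)_{j,k}=0$ for $|j-k|>b$. For $0\le b<n$, put
$$\kappa_{n,b}[f]=\inf\kappa(B_n^{-1}T_n[f]),$$
where $\kappa$ is the ratio of the extreme eigenvalues. The infimum runs over all Hermitian positive definite $B_n$ of half band-width $b$. We write $g\asymp h$ if $g/h$ lies between two positive constants.

Our first result is an exact threshold. For $a>0$, define
$$R(x)=\frac{a+1}{x^a}\int_1^x t^{a-1}\sqrt{t^2-1}\,dt,\qquad \gamma_a=\max_{x\ge1}R'(x),\qquad \beta_a=\frac{\gamma_a-1}{\gamma_a+1}. \tag{1}$$
Let $f\asymp\exp(-A|\theta|^{-a})$ on $[-\pi,\pi]$, with $A>0$, and let $b=\lfloor\beta n\rfloor$. We prove that, as $n\to\infty$,
$$\log\kappa_{n,b}[f]\asymp n^{a/(a+1)}\quad\text{if }0\le\beta<\beta_a,\qquad \kappa_{n,b}[f]=O(1)\quad\text{if }\beta_a<\beta<1.$$
Thus below the threshold, no band matrix improves the order of $\log\kappa$ given by the identity matrix.

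Our second result treats the case raised in [5]. Suppose that for some $0<\tau<\pi$ and some integer $\nu\ge0$,
$$f(\theta)=0\quad(|\theta|<\tau),\qquad f(\theta)\asymp(|\theta|-\tau)^\nu\quad(\tau<|\theta|\le\pi). \tag{2}$$
We prove that
$$c\,e^{c(n-b)^2/n}\le\kappa_{n,b}[f]\le C\,e^{C(n-b)^2/n},\qquad 0\le b<n.$$
Hence a spectrally equivalent band matrix can omit on the order of $\sqrt n$ outer diagonals, and no more.

The paper is arranged as follows. In §2 we study the potential that produces the constant $\gamma_a$. Exponential zeros are treated in §3 and gaps in §4. Examples and remarks on cost are given in §5.

We first set down some general facts. Throughout, $f$ is nonnegative, $2\pi$-periodic, integrable and not almost everywhere zero. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $f$ and $\beta$, but not on $n$ or $b$. Integrals in $\theta$ without limits are over one period. The matrix $T_n[f]$ is defined by
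$$u^*T_n[f]u=\frac1{2\pi}\int|u(\theta)|^2f(\theta)\,d\theta,\qquad u(\theta)=\sum_ju_je^{ij\theta}, \tag{3}$$
where $j$ runs over any $n$ consecutive integers. The $j$ with $u_j\neq0$ are the *frequencies* of $u$.

Both lower bounds come from the next lemma. It is a finite version of the angle between past and future studied by Helson and Sarason [7].

**Lemma 1.** *If $P\ne0$ is a trigonometric polynomial with frequencies in $(b/2,n/2)$, then*
$$\kappa_{n,b}[f]\ge\frac{\int(\operatorname{Re}P)^2f\,d\theta}{\int(\operatorname{Im}P)^2f\,d\theta}.$$

**Proof:** Index vectors by $n$ consecutive integers that include all those in $(-n/2,n/2)$. Let $u,v$ be the coefficient vectors of $P,\bar P$. Their supports are more than $b$ apart, so $u^*B_nv=0$. Hence $u+v$ and $u-v$ have the same $B_n$-norm. By (3), the ratio of their generalized Rayleigh quotients is the stated bound. $\square$

We also need two standard estimates.

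**Lemma 2.** *(i) Let $r$ be a trigonometric polynomial of degree at most $d$, and let $X\subset[-\pi,\pi]$ have measure at most $t\le\pi/4$. Then*
$$\int|r|\,d\theta\le2e^{8dt}\int_{[-\pi,\pi]\setminus X}|r|\,d\theta.$$
*(ii) If $f$ is bounded, and is bounded away from zero on some interval, then $\kappa(T_n[f])\le C^n$.*

**Proof:** The trigonometric Remez inequality [3, Theorem 5.1.2] states that $\max|r|\le e^{4dt'}\sup_{\theta\notin X'}|r|$ whenever $|X'|\le t'\le\pi/2$. The complex case follows from the real one by rotating $r$ and taking its real part. Hence $|r|\ge e^{-8dt}\max|r|$ on a set of measure at least $2t$. At least $t$ of this measure lies outside $X$, while $\int_X|r|\le t\max|r|$. This proves (i).

For (ii), let $f\ge c$ on $[\theta_0,\theta_0+\ell]$, where $\ell\le\pi$. On the unit circle, the Lagrange basis polynomials for the nodes $e^{i(\theta+j\ell/n)}$, $0\le j<n$, are bounded by
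$$\frac{(\pi n/\ell)^{n-1}}{j!\,(n-1-j)!}\le C^n.$$
Thus $\max|u|^2\le C^n\sum_j|u(\theta+j\ell/n)|^2$. Integrate over $\theta_0\le\theta\le\theta_0+\ell/n$ and use (3). $\square$

## 2. Properties of the Potential.

Fix $a>0$ and write $z=x+iy$. The measure $d\mu(t)=(a+1)t^{-a-2}dt$ on $[1,\infty)$ has mass one and finite mean. Using principal branches, define
$$V(z)=\int\operatorname{Re}\sqrt{t^2-z^2}\,d\mu(t)\qquad(z\in\mathbb C),$$
$$Q(z)=V(1)z^{-a},\qquad D(z)=V(z)-\operatorname{Re}Q(z)\qquad(x>0).$$
The function $V$ will bound the growth of weighted polynomials, as in Saff and Totik [12]. Writing such a function as a superposition of Green functions is an idea taken from Buyarov and Rakhmanov [4]. We prove the properties we need directly. Put $\rho=R'$ on $[1,\infty)$ and $\rho=0$ on $[0,1]$.

**Lemma 3.**

*(i) $V$ is subharmonic and Lipschitz on $\mathbb C$, and even in both $x$ and $y$. It satisfies $|y|\le V(z)\le V(0)+|y|$ and decreases on $[0,\infty)$.*

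*(ii) $D(x)=0$ for $x\ge1$, and $D$ is negative and increasing on $(0,1)$.*

*(iii) As $y\to0$, uniformly for $x\ge1/4$,*
$$D(x+iy)=D(x)+(\rho(x)+o(1))|y|. \tag{4}$$

*(iv) The continuous function $\rho$ attains its maximum $\gamma_a$ at a point $x_0>1$, and $1<\gamma_a<a+1$.*

**Proof:** The function $\operatorname{Re}\sqrt{t^2-z^2}$ is continuous, lies between $|y|$ and $t+|y|$, and is harmonic where it is positive. It is therefore subharmonic. This gives (i), apart from the Lipschitz property.

A change of scale shows that
$$Q(x)=(a+1)\int_x^\infty\sqrt{t^2-x^2}\,t^{-a-2}dt\qquad(x>0).$$
Thus $D(x)=0$ for $x\ge1$, and $D(x)=-(a+1)\int_x^1\sqrt{t^2-x^2}\,t^{-a-2}dt$ for $x<1$. This is (ii).

Let $\Phi(z)=\int\sqrt{t^2-z^2}\,d\mu(t)$, which is holomorphic off the real rays $|x|\ge1$. Integration by parts in $t$ gives
$$z\Phi'(z)+a\Phi(z)=(a+1)\sqrt{1-z^2}. \tag{5}$$
By dominated convergence, $\Phi$ extends continuously to the closed first quadrant, and $\Phi(z)/z\to-i$ at infinity there. By (5), $\Phi'$ also extends continuously and tends to $-i$. So $\Phi'$ is bounded and uniformly continuous on the quadrant. In particular, $V=\operatorname{Re}\Phi$ is Lipschitz.

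Taking imaginary parts in (5) on the upper side of $[1,\infty)$ and solving the resulting differential equation, we get
$$R(x)=-\operatorname{Im}\Phi(x+i0)=\int_1^x\sqrt{x^2-t^2}\,d\mu(t). \tag{6}$$
Therefore $\partial_yV(x+i0)=\rho(x)$ for $x\ge0$. Since $\partial_y\operatorname{Re}Q=0$ on the positive axis, (4) follows from the uniform continuity of $\Phi'$ and $Q'$.

Finally, $\rho(1)=0$ and $\rho(x)\to1$ as $x\to\infty$. Since $0\le x-\sqrt{(x^2-t^2)_+}\le t$, dominated convergence in (6) gives $R(x)-x\to0$. Hence $\int_1^\infty(\rho-1)\,dx=1$, so the maximum of $\rho$ is attained and exceeds one. The identity $x\rho=(a+1)\sqrt{x^2-1}-aR$ gives $\rho<a+1$. $\square$

We will use $V$ on the following scale. Given a constant $\alpha>0$ and a number $\sigma\asymp n$, put
$$\delta=\Big(\frac{\alpha}{V(1)\sigma}\Big)^{1/(a+1)},\qquad N=\sigma\delta,\qquad\text{so that}\qquad NQ(\theta/\delta)=\alpha\theta^{-a}. \tag{7}$$
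Then $N\asymp n^{a/(a+1)}$ and $1/\delta=o(n)$. Every fixed power of $n$ is $e^{o(N)}$.

## 3. Generating Functions with an Exponential Zero.

We note that $\beta<\beta_a$ is equivalent to $(1+\beta)/(1-\beta)<\gamma_a$. The lower bound needs only the behaviour of $\log f$ near the zero.

**Theorem 1.** *Suppose that $|\theta|^a\log f(\theta)\to-A$ as $\theta\to0$, where $A,a>0$. If $0\le\beta<\beta_a$, then for all large $n$ and all $b\le\beta n$,*
$$\kappa_{n,b}[f]\ge\exp\big(cn^{a/(a+1)}\big).$$

**Proof:** We construct a polynomial for Lemma 1 that is real up to an exponentially small error. Choose $\lambda$ with $(1+\beta)/(1-\beta)<\lambda<\gamma_a$. Put $\omega=(1+\beta)n/4$ and $\sigma=\omega/\lambda$, and use (7) with $\alpha=A/2$. Then $\omega\delta=\lambda N$, and for large $n$,
$$[\omega-\sigma-4/\delta,\ \omega+\sigma+4/\delta]\subset(\beta n/2,\ n/2). \tag{8}$$

By Lemma 3 there is an $\epsilon\in(0,x_0-1)$ such that $D(z)\ge(\lambda+2\epsilon)|y|$ on the disc $|z-x_0|\le\epsilon$. Define
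$$G(z)=\exp\big\{N\big(Q(z)-i\lambda z-(z-x_0)^2\big)\big\}.$$
On this disc,
$$N^{-1}\log|G(z)|\le V(z)-2\epsilon|y|+y^2-(x-x_0)^2\le V(z)-|z-x_0|^2.$$
Fix a smooth function $\chi$ with $0\le\chi\le1$, supported in the disc and equal to one for $|z-x_0|\le\epsilon/2$. With $\eta=\epsilon^2/4$, we have $|G\bar\partial\chi|\le Ce^{NV-\eta N}$.

We now apply Hörmander's theorem [9, Theorem 4.4.2]. It states that if $\phi$ is subharmonic on $\mathbb C$ and $\iint|g|^2e^{-\phi}<\infty$, then $\bar\partial U=g$ has a solution with
$$\iint|U|^2e^{-\phi}(1+|z|^2)^{-2}dx\,dy\le\iint|g|^2e^{-\phi}dx\,dy.$$
Take $\phi=2NV$ and $g=G\bar\partial\chi$. The right side is at most $Ce^{-2\eta N}$.

On the disc $\Omega$ of radius $1/N$ about any point $z$, the Cauchy–Pompeiu formula gives
$$|U(z)|\le CN\|U\|_{L^2(\Omega)}+CN^{-1}\sup_\Omega|g|.$$
Since $V$ is Lipschitz, $NV$ varies by $O(1)$ on $\Omega$. Consequently
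$$|U(z)|\le CN(1+|z|^2)e^{NV(z)-\eta N}. \tag{9}$$

Let $S(z)=\big(\sin(z-x_0)/(z-x_0)\big)^4$ and $H=S\cdot(\chi G-U)$. Then $H$ is entire. By (9) and Lemma 3(i), it has exponential type at most $N+4$ and is $O(x^{-2})$ on the real line. Put
$$W(\theta)=e^{i\omega\theta}H(\theta/\delta),\qquad P(\theta)=\sum_{l\in\mathbb Z}W(\theta+2\pi l).$$
By the Paley–Wiener theorem, the Fourier transform of $W$ is supported in the interval on the left of (8). The Fourier coefficients of $P$ are, up to a constant, its values at the integers. So $P$ is a trigonometric polynomial with frequencies in $(b/2,n/2)$.

Let $|\theta|\le\pi$ and $x=\theta/\delta$. For large $n$, only the term $l=0$ meets the support of $\chi$. Also $V(x+2\pi l/\delta)\le V(x)$ for every $l$. Summing (9), we obtain
$$P(\theta)=S(x)\chi(x)e^{N(V(x)-(x-x_0)^2)}+Z(\theta),\qquad|Z(\theta)|\le CNe^{NV(x)-\eta N}. \tag{10}$$

The first term of (10) is real. On $|x-x_0|\le1/N$ it is at least $ce^{NQ(x)}$. On that interval $e^{2NQ(x)}f(\theta)=e^{o(N)}$, by (7) and the hypothesis. The norm of the first term in $L^2(f\,d\theta)$ is therefore at least $e^{-o(N)}$.

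To estimate $Z$, fix $0<\zeta<1$. By Lemma 3(ii), $2NV(\theta/\delta)\le A|\theta|^{-a}$. In a fixed neighbourhood of zero we have $f\le\exp(-(1-\zeta)A|\theta|^{-a})$, and hence $e^{2NV(\theta/\delta)}f\le e^{2\zeta NV(0)}$. Outside that neighbourhood, $e^{2NV(\theta/\delta)}$ is bounded independently of $n$. As $\zeta$ is arbitrary,
$$\int e^{2NV(\theta/\delta)}f\,d\theta\le e^{o(N)}.$$
So the norm of $Z$ in $L^2(f\,d\theta)$ is at most $e^{-\eta N+o(N)}$. Lemma 1 now gives $\kappa_{n,b}[f]\ge e^{2\eta N-o(N)}$. $\square$

Next we show that the constant $\beta_a$ cannot be increased.

**Theorem 2.** *Let $f(\theta)=g(\theta)\exp(-A|\theta|^{-a})$ on $[-\pi,\pi]$, where $A,a>0$ and $g$ is positive, continuous and periodic. If $\beta_a<\beta<1$, then there are positive definite Toeplitz matrices $B_n$ of half band-width $\lfloor\beta n\rfloor$ such that*
$$\lim_{n\to\infty}\kappa(B_n^{-1}T_n[f])=1.$$

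**Proof:** For a fixed positive trigonometric polynomial $p$, let
$$\varphi(\theta)=p(\theta)\exp\big(-A\theta^{-a}-A(2\pi-\theta)^{-a}\big).$$
This is holomorphic for $0<\operatorname{Re}\theta<2\pi$. By the Weierstrass theorem, $p$ can be chosen so that $f/\varphi$ is uniformly as close to one as we please on $(0,2\pi)$. By (3) and a diagonal argument, it suffices to prove the theorem for $\varphi$.

Put $\omega=(1+\beta)n/2$, $\sigma=(1-\beta)n/2$ and $\lambda=\omega/\sigma$, so that $\lambda>\gamma_a$. Use (7) with $\alpha=A$. Let $v$ have frequencies in $(\beta n,n)$, normalized by $\sup_{(0,2\pi)}|v\varphi|=1$. All estimates below are uniform in $v$.

*Step 1: growth of $v$.* Let $F(\theta)=e^{-i\omega\theta}v(\theta)$ and $M=\max(0,\max_{\mathbb R}\log|F|)$. For $|\theta|\le\pi$,
$$\log|F(\theta)|\le\min\big(M,\ A|\theta|^{-a}+C\big).$$
In each of the upper and lower half-planes, $\log|F(\theta)|-\sigma|\operatorname{Im}\theta|$ is periodic, subharmonic and bounded above. It is therefore at most the periodic Poisson integral of its boundary values. Seen from the lines $\operatorname{Re}\theta=\pm\pi$, the Poisson kernel is at most $1/2\pi$ on $[-\pi/2,\pi/2]$. So for $0<\epsilon<1$, we have on those lines
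$$\log|F(\theta)|\le\sigma|\operatorname{Im}\theta|+\Delta,\qquad\Delta=\epsilon M+A\epsilon^{-a}+C.$$

Consider the strip $|x|<\pi/\delta$ with the real points $|x|\ge1$ removed. There $V$ is harmonic, so $\log|F(\delta z)|-NV(z)$ is subharmonic. It is bounded above because $V\ge|y|$. It is at most $\Delta$ on the vertical sides, and also on the slits by (7) and Lemma 3(ii). The extended maximum principle gives
$$\log|F(\delta z)|\le NV(z)+\Delta\qquad(|x|\le\pi/\delta).$$
In particular $M\le NV(0)+\Delta$, and so $(1-\epsilon)\Delta\le\epsilon NV(0)+A\epsilon^{-a}+C$. The choice $\epsilon=N^{-1/(a+1)}$ gives $\Delta=o(N)$. Therefore
$$\log|(v\varphi)(\theta)|\le N\big(D(z)-\lambda y\big)+o(N)\qquad(0<x\le\pi/\delta,\ |y|\le1), \tag{11}$$
both at $\theta=\delta z$ and at $\theta=2\pi-\delta\bar z$.

*Step 2: cancellation.* By (4) there is a $y_0\in(0,1)$ such that
$$D(z)-\lambda y\le D(x)-\tfrac12(\lambda-\gamma_a)y\qquad(x\ge\tfrac12,\ 0\le y\le y_0).$$
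With Lemma 3(ii), this shows that $D(z)-\lambda y\le-c$ along the polygonal path
$$0\ \to\ \tfrac12\ \to\ \tfrac12+iy_0\ \to\ \pi/\delta+iy_0.$$
Its images under $\theta=\delta z$ and $\theta=2\pi-\delta\bar z$ form a path of bounded length from $0$ to $2\pi$. Cauchy's theorem and (11) give, for large $n$,
$$\Big|\int_0^{2\pi}v\varphi\,d\theta\Big|+\Big|\int_0^{2\pi}(v\varphi)^2d\theta\Big|\le e^{-cN}. \tag{12}$$

*Step 3: a lower bound in $L^2$.* By (11), $|v\varphi|$ attains the value one at some $\theta_*\in[\delta/2,2\pi-\delta/2]$. By (4) and (11), $|v\varphi|\le e^{o(N)}$ on the disc $|\theta-\theta_*|\le2/n$. Cauchy's estimate for the derivative shows that $|v\varphi|\ge1/2$ on a real interval of length $e^{-o(N)}$. Using (12), we get
$$\int_0^{2\pi}\big((v+\bar v)\varphi\big)^2d\theta=2\int_0^{2\pi}|v\varphi|^2d\theta+2\operatorname{Re}\int_0^{2\pi}(v\varphi)^2d\theta\ge e^{-o(N)}. \tag{13}$$

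*Step 4: the preconditioner.* Now drop the normalization. Among all $w=v+\bar v$, where $v$ has frequencies in $(\beta n,n)$, choose the one that minimizes $\int_0^{2\pi}(1-w\varphi)^2d\theta$. Put
$$h=\varphi\,(1-w\varphi),\qquad B_n=T_n[h].$$
The normal equations say that the Fourier coefficients of $h$ vanish for $\beta n<|j|<n$. So $B_n$ has the required band-width.

Let $m=\sup|v\varphi|$. The normal equations, (12) and (13) also give
$$e^{-o(N)}m^2\le\int_0^{2\pi}(w\varphi)^2d\theta=\int_0^{2\pi}w\varphi\,d\theta\le2e^{-cN}m.$$
Thus $|h/\varphi-1|\le2m\le e^{-cN+o(N)}$. By (3), $B_n$ is positive definite for large $n$, and $\kappa(B_n^{-1}T_n[\varphi])\to1$. For the finitely many remaining $n$, take the identity. $\square$

**Corollary.** *Let $f\asymp\exp(-A|\theta|^{-a})$ on $[-\pi,\pi]$ and $b=\lfloor\beta n\rfloor$. If $0\le\beta<\beta_a$, then $\log\kappa_{n,b}[f]\asymp n^{a/(a+1)}$ for large $n$. If $\beta_a<\beta<1$, then $\kappa_{n,b}[f]=O(1)$.*

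**Proof:** The second statement follows from (3) and Theorem 2 with $g=1$. For the first, Theorem 1 gives the lower bound. For the upper bound, apply Lemma 2(i) to $r=|u|^2$ and $X=(-t,t)$, with $t=n^{-1/(a+1)}$. This gives
$$\kappa(T_n[f])\le C\exp(16nt+At^{-a})\le\exp\big(Cn^{a/(a+1)}\big).\qquad\square$$

## 4. Generating Functions that Vanish on an Interval.

In this section $k=n-b$ and $E=[\tau,2\pi-\tau]$. We parametrize $E$ by $\psi\in[0,\pi]$ through
$$\cos\frac\theta2=\cos\frac\tau2\,\cos\psi,\qquad\text{and put}\qquad s=\sin^2\psi=\frac{\cos\tau-\cos\theta}{1+\cos\tau}.$$
Then $d\theta/d\psi\asymp\sin\psi$, and $s$ is comparable to the distance from $\theta$ to the ends of $E$. So (2) says that $f\asymp s^\nu$ on $E$ and $f=0$ elsewhere. A polynomial of degree $d$ in $s$ is a trigonometric polynomial of degree $d$ in $\theta$.

We will use the normalized Fejér kernel
$$S_l=\frac{\sin^2l\psi}{l^2\sin^2\psi}=\sum_{|j|<l}\frac{l-|j|}{l^2}\cos2j\psi,$$
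which has degree $l-1$ in $s$. Since $1-\cos2j\psi\le2j^2s$, on $E$ we have
$$0\le S_l\le\min\big(1,(l^2s)^{-1}\big),\qquad1-S_l\le l^2s. \tag{14}$$

**Theorem 3.** *If $f$ satisfies (2), then $\kappa_{n,b}[f]\ge c\,e^{c(n-b)^2/n}$ for all $0\le b<n$.*

**Proof:** We may assume that $k\ge K_0\sqrt n$ for a large constant $K_0$. Otherwise the bound is trivial for small $c$. Put $\omega=\lfloor(n+b)/4\rfloor$ and $d=\lfloor k/8\rfloor$. We will approximate a damped copy of $e^{-i\omega\theta}$ on $E$ by a polynomial of degree $d+1$. The rate $e^{-cd^2/n}$ that appears is the one familiar from polynomial approximation of the exponential; compare Hochbruck and Lubich [8].

Write $\cos\omega\theta=X_1(s)$ and $\sin\omega\theta=X_2(s)\sin\theta$, where $X_1,X_2$ are polynomials. There is a constant $K\ge1$ such that
$$|X_m(s)|\le Ce^{Kn|s|}\qquad(s\in\mathbb C,\ m=1,2).$$
For small $|s|$ this holds because we may take $\theta=\tau+O(|s|)$. For the remaining $s$, the Chebyshev recurrence gives $|X_m(s)|\le(3+4|s|)^n$, which suffices.

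Let $G_m=X_m(s)e^{-2Kns}$. This is an even, $\pi$-periodic entire function of $\psi$. For $\psi=\xi+i\eta$ we have
$$|s|=\sin^2\xi+\sinh^2\eta,\qquad\operatorname{Re}s\ge\sin^2\xi-\sinh^2\eta.$$
Hence for $|\eta|\le1$,
$$|G_m|\le C\exp\big(-Kn\sin^2\xi+5Kn\eta^2\big).$$
Shifting the contour, we see that the coefficient of $\cos2j\psi$ in $G_m$ has modulus at most $Cn^{-1/2}\exp(5Kn\eta^2-2j\eta)$, for $0<\eta\le1$.

Take $\eta=d/(5Kn)$ and discard the terms with $j>d$. This leaves polynomials $p_m(s)$ of degree at most $d$ such that, on $E$,
$$|G_m-p_m|\le Cn^{-1/2}\eta^{-1}e^{-d^2/(5Kn)}\le Ce^{-ck^2/n}.$$
Therefore $P_0=e^{i\omega\theta}\big(p_1(s)-ip_2(s)\sin\theta\big)$ satisfies
$$|P_0-e^{-2Kns}|\le Ce^{-ck^2/n}\quad\text{on }E. \tag{15}$$

Let $P=P_0S_l^{\nu+1}$ with $l=\lfloor\sqrt n\rfloor$. The frequencies of both $P_0$ and $P$ are within $d+2+(\nu+1)\sqrt n$ of $(n+b)/4$. For large $K_0$ this is less than $k/4$, so they lie in $(b/2,n/2)$. By (14) and (15),
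$$\int(\operatorname{Im}P)^2f\,d\theta\le Ce^{-ck^2/n}\int_0^\infty\min\big(1,(nt)^{-1}\big)^{2\nu+2}t^\nu dt\le Cn^{-\nu-1}e^{-ck^2/n}.$$
On the part of $E$ where $s\le1/(2n)$, we have $S_l\ge1/2$. For large $K_0$ we also have $\operatorname{Re}P_0\ge e^{-K}/2$ there. So $\int(\operatorname{Re}P)^2f\,d\theta\ge cn^{-\nu-1}$, and Lemma 1 completes the proof. $\square$

When $k$ is proportional to $n$, no regularity of $f$ is needed.

**Corollary.** *Let $f$ vanish almost everywhere on some interval, and let $\beta<1$. Then $\kappa_{n,b}[f]\ge e^{cn}$ for all large $n$ and all $b\le\beta n$.*

**Proof:** A translation of $f$ amounts to a diagonal unitary similarity [5, Lemma 2], which preserves band-width. So we may assume that $(-\tau,\tau)$ is a maximal interval on which $f$ vanishes almost everywhere. Then $f$ has positive integral over $\{0\le s\le t\}$ for each $t>0$.

The construction of $P_0$ did not involve $f$, and the error in (15) is now at most $Ce^{-c_0n}$ for some $c_0>0$. Take $t=c_0/(4K)$. For large $n$ we have $\operatorname{Re}P_0\ge\frac12e^{-c_0n/2}$ on $\{0\le s\le t\}$, while $|\operatorname{Im}P_0|\le Ce^{-c_0n}$ on $E$. Apply Lemma 1 to $P_0$. $\square$

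For the matching upper bound, we transfer the inequalities of Bernstein and Remez to $E$.

**Lemma 4.** *Let $r$ be a trigonometric polynomial of degree at most $d$, where $d\ge1$, and let $l\ge16$. Then*
$$\int_E|r'|\,d\theta\le Cd\int_E|r|s^{-1/2}d\theta,\qquad\int_E|r|\,d\theta\le Ce^{Cd/l}\int_{E\cap\{s\ge4/l^2\}}|r|\,d\theta.$$

**Proof:** The reflection $\theta\mapsto2\pi-\theta$ preserves $E$ and $s$, so it suffices to treat even and odd $r$ separately. In these cases $r=q(\psi)$ or $r=q(\psi)\sin(\theta/2)$, where $q$ is a cosine polynomial of degree at most $2d$. On $E$, the factor $\sin(\theta/2)$ is bounded away from zero and has bounded derivative in $\psi$.

Since $d\psi\asymp s^{-1/2}d\theta$, the first estimate follows from Bernstein's inequality $\int|q'|\,d\psi\le2d\int|q|\,d\psi$. The second is Lemma 2(i) applied to $q(\psi)\sin\psi$ and the set $\{|\sin\psi|<2/l\}$, whose measure is at most $4\pi/l$. $\square$

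**Theorem 4.** *If $f$ satisfies (2), then for every $0\le b<n$ there is a positive definite Toeplitz matrix $B_n$ of half band-width $b$ with*
$$\kappa(B_n^{-1}T_n[f])\le C\,e^{C(n-b)^2/n}.$$
*In particular, along any sequence $b=b(n)$, $\kappa_{n,b}[f]$ is bounded if and only if $n-b=O(\sqrt n)$.*

**Proof:** Let $\epsilon\in(0,1)$ be a small constant, chosen below. If $k<\sqrt n$, we use the narrower preconditioner belonging to $k=\lceil\sqrt n\rceil$. If $k>\epsilon n/16$, the identity matrix will do, by Lemma 2(ii). So assume that $\sqrt n\le k\le\epsilon n/16$, and put
$$l=\lfloor\epsilon n/k\rfloor,\qquad M=\lceil k/l\rceil.$$
Then $b\ge n/2$, $16\le l\le k$, $lM\le2k$ and $M\le4k^2/(\epsilon n)$.

Let $\mathcal W$ be the space of real trigonometric polynomials whose frequencies satisfy $b<|j|<n$. Write $w_\pm=\max(\pm w,0)$. We claim that for some $L$ with $1\le L\le Ce^{Ck^2/n}$,
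$$\int_E|w|s^\nu d\theta\le L\int_Ew_+s^\nu d\theta\qquad(w\in\mathcal W). \tag{16}$$

*Step 1: damping near the ends of $E$.* Write $ws^\nu=\operatorname{Re}(e^{ib\theta}r)$, where $r$ has degree at most $k+\nu$. Put
$$I_j=\int_E|r|(1-S_l)^jd\theta.$$
By (14), $1-S_l\ge3/4$ where $s\ge4/l^2$. So Lemma 4 gives $I_0\le K_1^MI_M$, with $K_1\ge1$ independent of $\epsilon$. Since $I_j$ decreases with $j$, some $j$ with $1\le j\le M$ satisfies
$$I_{j-1}\le K_1I_j,\qquad I_0\le K_1^MI_j.$$

The polynomial $\phi=r(1-S_l)^j$ has degree at most $3k+\nu$. By (14), $1-S_l\le l\sqrt s$. Lemma 4 therefore gives
$$\int_E|\phi'|\,d\theta\le Ckl\,I_{j-1}\le K_2\,\epsilon n\,I_j, \tag{17}$$
with $K_2$ independent of $\epsilon$.

*Step 2: oscillation.* Divide $E$ into intervals $J$ with lengths between $2\pi/b$ and $4\pi/b$. This is possible for small $\epsilon$, since $n\ge(16/\epsilon)^2$. Let $\phi_J$ be a value of $\phi$ of largest modulus on $J$. As $J$ contains a full period of $e^{ib\theta}$,
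$$\int_J\big(\operatorname{Re}\,e^{ib\theta}\phi_J\big)_+d\theta\ge\frac2b|\phi_J|\ge\frac1{2\pi}\int_J|\phi|\,d\theta.$$
Replacing $\phi_J$ by $\phi$ changes the left side by at most $(4\pi/b)\int_J|\phi'|\,d\theta$. Summing over $J$ and using (17), we get
$$\int_Ew_+s^\nu d\theta\ge\int_E\big(\operatorname{Re}\,e^{ib\theta}\phi\big)_+d\theta\ge\Big(\frac1{2\pi}-8\pi K_2\epsilon\Big)I_j\ge\frac{I_j}{4\pi},$$
once $\epsilon$ is small enough. Since $\int_E|w|s^\nu d\theta\le I_0$, this proves (16) with $L=4\pi K_1^M$.

*Step 3: duality.* On the real space $L^1(E,s^\nu d\theta)$, the functional
$$\Lambda(w)=\int_E\max(Lw,w)\,s^\nu d\theta=\int_E(Lw_+-w_-)\,s^\nu d\theta$$
is sublinear. By (16) it is nonnegative on $\mathcal W$. The Hahn–Banach theorem gives a linear functional that is at most $\Lambda$ and vanishes on $\mathcal W$. It is bounded, so it has the form $w\mapsto\int_Ewg\,s^\nu d\theta$. Testing on indicator functions and their negatives shows that $1\le g\le L$.

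Let $h=gs^\nu$ on $E$ and $h=0$ elsewhere. The Fourier coefficients of $h$ vanish for $b<|j|<n$, so $B_n=T_n[h]$ has half band-width $b$. Since $cf\le h\le CLf$, (3) gives $\kappa(B_n^{-1}T_n[f])\le CL$. The last assertion of the theorem follows from this bound and Theorem 3. $\square$

## 5. Examples and Concluding Remarks.

We first take $f(\theta)=e^{-1/\theta^2}$. Here (1) gives
$$R(x)=\frac{(x^2-1)^{3/2}}{x^2},\qquad R'(x)=\frac{(x^2+2)\sqrt{x^2-1}}{x^3}.$$
The maximum of $R'$ is $\sqrt2$, attained at $x=\sqrt2$. Hence
$$\beta_2=3-2\sqrt2=0.17157\ldots.$$
For large $n$, every preconditioner of half band-width $\lfloor0.171n\rfloor$ leaves a condition number of at least $\exp(cn^{2/3})$. With half band-width $\lfloor0.172n\rfloor$, suitable Toeplitz preconditioners make the condition number tend to one.

Next take $f(\theta)=e^{-1/|\theta|}$. With $x=\cosh t$ we find $R'(x)=\tanh t+t/\cosh^2t$. So $\gamma_1\approx1.1997$ is the positive root of $\gamma\tanh\gamma=1$, and $\beta_1\approx0.0908$.

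By Lemma 3(iv), $\beta_a\to0$ as $a\to0$. As $a\to\infty$, (6) gives $R(x)\to\sqrt{x^2-1}$. Since $\gamma_a\ge R(x)/(x-1)$ for every $x>1$, it follows that $\beta_a\to1$. This agrees with §4, where the critical ratio is one.

The last example in [5] is $f(\theta)=\max(0,2|\theta|/\pi-1)$. It satisfies (2) with $\tau=\pi/2$ and $\nu=1$. The prolate matrices, generated by the indicator function of an arc, correspond to $\nu=0$. In both cases, a bounded condition number is attainable exactly when $n-b=O(\sqrt n)$. A polynomially bounded one is attainable exactly when $n-b=O(\sqrt{n\log n})$.

For all these functions, even a polynomially bounded condition number requires $b\ge cn$. The standard band Cholesky solver then takes order $n^3$ operations to factor $B_n$ and order $n^2$ for each solve. Theorems 2 and 4 therefore show that the lower bounds are sharp, but they do not give fast algorithms.

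Our results concern the condition number and do not by themselves bound iteration counts from below. We have not determined the constants in the exponents, or the behaviour when $b/n\to\beta_a$.

## References

1. Babayan, N., Ginovyan, M., and Taqqu, M., *Extensions of Rosenblatt's Results on the Asymptotic Behavior of the Prediction Error for Deterministic Stationary Sequences*, arXiv:2006.00430.

2. Borichev, A., Kononova, A., and Sodin, M., *Notes on the Szegő Minimum Problem. I. Measures with Deep Zeroes*, arXiv:1902.00874.

3. Borwein, P., and Erdélyi, T., *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

4. Buyarov, V., and Rakhmanov, E., *Families of Equilibrium Measures in an External Field on the Real Axis*, Sb. Math., V190 (1999), pp. 791-802.

5. Chan, R., *Toeplitz Preconditioners for Toeplitz Systems with Nonnegative Generating Functions*, IMA J. Numer. Anal., V11 (1991), pp. 333-345.

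6. Chan, R., and Tang, P., *Fast Band-Toeplitz Preconditioners for Hermitian Toeplitz Systems*, SIAM J. Sci. Comput., V15 (1994), pp. 164-171.

7. Helson, H., and Sarason, D., *Past and Future*, Math. Scand., V21 (1967), pp. 5-16.

8. Hochbruck, M., and Lubich, C., *On Krylov Subspace Approximations to the Matrix Exponential Operator*, SIAM J. Numer. Anal., V34 (1997), pp. 1911-1925.

9. Hörmander, L., *An Introduction to Complex Analysis in Several Variables*, 3rd Ed., North-Holland, Amsterdam, 1990.

10. Noutsos, D., Serra-Capizzano, S., and Vassalos, P., *Essential Spectral Equivalence via Multiple Step Preconditioning and Applications to Ill Conditioned Toeplitz Matrices*, arXiv:1404.5332.

11. Rosenblatt, M., *Some Purely Deterministic Processes*, J. Math. Mech., V6 (1957), pp. 801-810.

12. Saff, E., and Totik, V., *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.

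13. Serra, S., *Optimal, Quasi-Optimal and Superlinear Band-Toeplitz Preconditioners for Asymptotically Ill-Conditioned Positive Definite Toeplitz Systems*, Math. Comp., V66 (1997), pp. 651-665.
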